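# Polytopes and Reduced Convex Hulls as Intersections of Zonotopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many zonotopes in $\mathbb R^d$ are needed, in the worst case, to express a $d$-dimensional polytope with $N$ facets exactly as their intersection. The answer is $2$ in the plane, $(1+o(1))N/\log_2 N$ in three dimensions, and $N/4+O(1)$ in each fixed dimension $d\ge4$. For the reduced convex hulls of $n$ points used in Support Vector Machines, the worst case in each fixed dimension $d\ge 3$ is $\Theta(n)$ zonotopes with $\Theta(n^2)$ segments in total.

## 1 Introduction

A *zonotope* is a Minkowski sum of line segments. A short list of segments can define a zonotope with very many vertices and facets, and linear functions can be optimized directly from the list. Bern and Eppstein [3] used this property to train soft margin Support Vector Machines (SVMs). Such a classifier separates two *reduced convex hulls* [2,5]. The reduced convex hull of $x_1,\dots,x_n\in\mathbb R^d$, for a parameter $1/n\le\mu\le1$, is
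$$H_\mu=\Bigl\{\sum_i\alpha_ix_i \Bigm| \sum_i\alpha_i=1,\ 0\le\alpha_i\le\mu\Bigr\}.$$
This polytope is a cross-section of a zonotope with $n$ segments in $\mathbb R^{d+1}$ [3,4].

Theorem 2 of [3] optimizes a linear function over the intersection of two zonotopes. The number of arithmetic operations is nearly linear in the number of segments and polynomial in the dimension and precision. The algorithm treats the zonotopes one at a time, so it also applies to three or more. It is natural to ask how far this method reaches. Is every polytope an intersection of a few zonotopes? Does a reduced convex hull have such a description of nearly linear size in its own space, without the extra coordinate?

Intersections of zonotopes are used in reachability analysis, where Althoff and Krogh [1] named them *zonotope bundles*. They are known to represent all polytopes [9]; indeed one box per facet suffices. Guibas et al. [8] studied enclosures by a single zonotope, and Rörig et al. [13] determined the complexity of planar sections of a zonotope. We know of no earlier unbounded lower bound, in fixed dimension, on the number of zonotopes in an exact representation.

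In this paper we find the worst-case number in every fixed dimension. Logarithms are to base 2, and the worst case in the last column is over both the points and $\mu$.

| | Polytope with $N$ facets | Convex hull of $n$ points | Reduced convex hull of $n$ points |
|---|---|---|---|
| $d=2$ | $2$ | $2$ | $2$ |
| $d=3$ | $(1+o(1))N/\log N$ | $\Theta(n/\log n)$ | $\Theta(n)$ |
| $d\ge4$ | $N/4+O(1)$ | $\Theta(n)$ | $\Theta(n)$ |

The lower bounds allow each zonotope an arbitrary center and arbitrarily many segments. We also show that reduced convex hulls need $\Theta(n^2)$ segments in the worst case for $d\ge3$. Thus the extra coordinate in [3] saves a full factor of $n$.

The logarithm in three dimensions comes from the Erdős–Szekeres problem on points in convex position [6,7]. One zonotope can supply any set of facets whose normals are in convex position, and we construct polytopes on which zonotopes can do essentially no better. All our bounds concern the size of exact descriptions in the polytope's own space. They limit a method, and are not lower bounds on the time needed to train an SVM.

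## 2 Zonotopes and Facets

Let $P$ be a full-dimensional polytope in $\mathbb R^d$, and let $z(P)$ be the least number of zonotopes in $\mathbb R^d$ whose intersection is $P$. Let $z_d(N)$ be the maximum of $z(P)$ over all such $P$ with at most $N$ facets. Facet normals point outward and need not have unit length. The *support function* of a convex set $K$ is $h_K(u)=\sup_{p\in K}u\cdot p$.

We write a zonotope and its support function as
$$Z=\Bigl\{p_0+\sum_v\beta_vv\Bigm| -1\le\beta_v\le1\Bigr\},\qquad h_Z(u)=p_0\cdot u+\sum_v|v\cdot u|,$$
where $v$ runs over a finite list of nonzero *generators*, one for each segment. For each $p\in Z$ we fix one choice of coefficients $\beta_v(p)$. We say that $Z$ *fits* the facet of $P$ with normal $u$ if $Z\supseteq P$ and $h_Z(u)=h_P(u)$.

**Lemma 1.** *A finite family of zonotopes containing $P$ has intersection $P$ if and only if each facet of $P$ is fitted by some member.*

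*Proof.* If every facet is fitted, the intersection satisfies every facet inequality of $P$. Conversely, suppose the intersection is $P$, and take $p$ in the relative interior of a facet. Then $p$ is on the boundary of some member $Z$. A hyperplane supporting $Z$ at $p$ also supports $P$, so it is the hyperplane of the facet. ∎

A generator $v$ *splits* two facets with normals $u,u'$ if $(v\cdot u)(v\cdot u')<0$. The next lemma is the basis of our lower bounds. A fitted facet needs generators parallel to it, but these generators cannot freely split other fitted facets.

**Lemma 2.** *Let $Z$ fit facets $F,F'$ of $P$, with normals $u,u'$.*

*(a) For $p\in F$ and $p'\in F'$,*
$$(p'-p)\cdot(u'-u)=\sum_v|\beta_v(p')-\beta_v(p)|\,|v\cdot(u'-u)|\ \ge\ 2\sum_{v\text{ splits }F,F'}|v\cdot(u'-u)|.$$
*In particular, no generator splits two fitted facets that meet.*

*(b) For $p,p'\in F$ and any vector $e$, we have $|(p'-p)\cdot e|\le2\sum_{v\cdot u=0}|v\cdot e|$.*

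*(c) If no generator splits any two members of a set of fitted facets, then the hyperplanes of these facets have a common point.*

*Proof.* A point $p\in F$ maximizes $u\cdot p$ over $Z$. Hence
$$\beta_v(p)=\operatorname{sign}(v\cdot u)\quad\text{whenever }v\cdot u\ne0. \tag{1}$$
This gives (b).

For (a), expand the left side as $\sum_v(\beta_v(p')-\beta_v(p))\,v\cdot(u'-u)$. If $v\cdot u'>v\cdot u$, then $v\cdot u'>0$ or $v\cdot u<0$, and in either case (1) gives $\beta_v(p')\ge\beta_v(p)$. The opposite case is symmetric, so every term is nonnegative. For a splitting generator the two coefficients differ by 2. The last assertion of (a) follows by taking $p=p'$.

For (c), choose each $\beta_v=\pm1$ so that $\beta_v\,v\cdot u\ge0$ for all normals $u$ in the set. The resulting point is extreme in $Z$ for all these directions at once. ∎

We shall move lower bounds to higher dimensions by projection. Suppose that dropping the last coordinates maps a polytope $P'$ onto $P$, that $u$ is a facet normal of $P$, and that $(u,0)$ is a facet normal of $P'$. A zonotope fitting the facet of $P'$ then projects to a zonotope, with no more generators, fitting the facet of $P$. In particular, $z(P\times R)\ge z(P)$ for any full-dimensional polytope $R$.

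## 3 Two and Three Dimensions

We represent a normal $(q,1)$ by the point $q\in\mathbb R^{d-1}$. For $d=3$, a generator $v$ with $(v_1,v_2)\ne(0,0)$ is represented by the line $v\cdot(q,1)=0$. It splits two facets exactly when its line strictly separates their points.

**Lemma 3.** *Let $d$ be 2 or 3, and consider facets of $P$ with normals $(q_1,1),\dots,(q_r,1)$. Let $Q$ be the convex hull of the $q_j$. If $d=3$, assume that no $q_j$ lies in the planar interior of $Q$. Then one zonotope fits all these facets.*

*Proof.* Let $g(q)=h_P(q,1)$. Let $\varphi$ be the function on $Q$ whose graph is the lower convex hull of the points $(q_j,g(q_j))$. Since $g$ is convex, $\varphi\ge g$ on $Q$, with equality at each $q_j$.

We claim that $\varphi$ is an affine function plus a sum of absolute values of affine functions. This is clear if $Q$ is a point or a segment. Otherwise each crease of $\varphi$ joins two of the $q_j$, so it is a full chord of $Q$, and no two creases meet in the interior of $Q$. For each crease take an affine function $\ell$ vanishing on it, scaled so that $|\ell|$ and $\varphi$ have the same jump in gradient there. Subtracting all the functions $|\ell|$ from $\varphi$ removes every crease and creates none. This proves the claim.

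Thus $\varphi(q)=h_{Z_0}(q,1)$ on $Q$ for some zonotope $Z_0$. Let $K$ be the cone generated by the given normals, and let $K^\circ=\{w\mid w\cdot u\le0\text{ for all }u\in K\}$. The closed convex set $Z_0+K^\circ$ has support function $h_{Z_0}\ge h_P$ on $K$ and $+\infty$ elsewhere, so it contains $P$.

Let $w_1,\dots,w_t$ generate the cone $K^\circ$. For large $M$, the zonotope $Z=Z_0+\sum_i[0,Mw_i]$ contains every vertex of $P$. Since $h_Z=h_{Z_0}$ on $K$, it fits the given facets. ∎

Choose coordinates so that no facet normal has last coordinate zero. In the plane, Lemma 3 fits all upper edges with one zonotope and all lower edges with another. A triangle is not a zonotope, so $z_2(N)=2$ for $N\ge3$.

In three dimensions we use Suk's theorem [14]: any $t$ points in general position in the plane include $(1-o(1))\log t$ points in convex position. We remove such subsets greedily, as in work on partitioning point sets into convex polygons [15].

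**Lemma 4.** *Any $r$ facets of a three-dimensional polytope can be fitted using at most $(1+o(1))r/\log r$ zonotopes.*

*Proof.* Among any $s$ facets, at least half have normals of the form $(q,1)$, after scaling and possibly a reflection. Perturb their points $q$ into general position, so slightly that a point interior to the hull of a subset remains so. Apply Suk's theorem, and then Lemma 3 to the corresponding unperturbed points. This fits $(1-o(1))\log s$ facets with one zonotope.

Repeat until fewer than $r/\log^2r$ facets remain, and fit those individually. Each earlier step fits at least $(1-o(1))\log r$ facets. ∎

For the lower bound we use a version of the Erdős–Szekeres point set with no long convex or concave chain [6,7]. Here the coordinates matter as well as the order type. We make the vertical distance between any two points almost equal to the square of their horizontal distance.

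Let $\delta=1/100$, and let $B$ be any set of binary strings with $k$ zeros and $k$ ones, ordered lexicographically. For $s\in B$ put
$$x_s=\sum_{i=1}^{2k}s_i\delta^i,\qquad y_s=\sum_{i=1}^{2k}s_i\delta^{2i},\qquad q_s=(x_s,y_s),\qquad u_s=(x_s,y_s,1).$$
If $s<t$ first differ in position $i$, then $x_t-x_s=\delta^i(1+\theta)$ and $y_t-y_s=\delta^{2i}(1+\theta')$, where $|\theta|\le1/99$ and $|\theta'|\le1/9999$. Writing $\lambda_{st}$ for the slope of $q_sq_t$, we obtain
$$0.98\le\frac{y_t-y_s}{(x_t-x_s)^2}\le1.03,\qquad 0.98\,\delta^i\le\lambda_{st}\le1.02\,\delta^i. \tag{2}$$

Let $P_B$ be the intersection of the half-spaces $u_s\cdot p\le x_s^2$, for $s\in B$, with a fixed tetrahedron containing $[-1,1]^3$ in its interior. Put $\rho=0.95$ and
$$p_s^\pm=(2x_s,\ \pm\rho,\ -x_s^2\mp\rho y_s).$$
Then
$$x_t^2-u_t\cdot p_s^\pm=(x_t-x_s)^2\mp\rho(y_t-y_s).$$
This is zero for $t=s$, and by (2) it is positive otherwise. So the points $p_s^\pm$ lie in $P_B$ and are tight only for the inequality indexed by $s$. That inequality therefore defines a facet $F_s$ containing both points.

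**Lemma 5.** *A zonotope fits at most $2k$ of the facets $F_s$.*

*Proof.* Let $S$ index the fitted facets. Each generator with $v_2\ne0$ has a line of slope $\sigma_v=-v_1/v_2$. Give this line *weight* $|v_2|$. Lemma 2(b), applied to $p_s^\pm$ and $e=(0,1,0)$, shows the following.

**(A)** For $s\in S$, the lines through $q_s$ have total weight at least $0.95$.

Now take $s<t$ in $S$, and write $(\Delta x,\Delta y)=q_t-q_s$. Lemma 2(a) for $p_s^+$ and $p_t^-$, together with (2), gives
$$\sum_{v\text{ splits }F_s,F_t}|v_1\Delta x+v_2\Delta y|\le(\Delta x)^2-\rho\Delta y\le\Bigl(\frac1{0.98}-0.95\Bigr)\Delta y\le\frac{\Delta y}{14}.$$
Dividing by $\Delta x$, we get $\sum|v_2|\,|\lambda_{st}-\sigma_v|\le\lambda_{st}/14$, summed over the lines that strictly separate $q_s$ and $q_t$. This implies a second fact.

**(B)** For $s<t$ in $S$, the lines that strictly separate $q_s$ and $q_t$ and have $|\sigma_v-\lambda_{st}|\ge\lambda_{st}/3$ have total weight at most $3/14$.

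We may assume $|S|\ge2$. Let $i$ be the first position in which the strings of $S$ do not all agree. Divide $S$ into $S_0$ and $S_1$ according to bit $i$, and fix $t\in S_1$.

We claim that there are no $a<b<c$ in $S_0$ with $\lambda_{ab}>\lambda_{bc}$. Suppose there are. The slopes among $q_a,q_b,q_c$ are at most $1.02\,\delta^{i+1}$, while the slopes from these points to $q_t$ are at least $0.98\,\delta^i$. Consider a line through $q_b$ with slope $\sigma$.

- If $\sigma\ge\delta^i/2$, then $q_a$ is strictly above the line and $q_c$ is strictly below. The line is counted in (B) for the pair $a,c$.
- If $\lambda_{ab}\le\sigma<\delta^i/2$, then $q_t$ is strictly above the line. Since $\sigma>\lambda_{bc}$, the point $q_c$ is strictly below. The line is counted in (B) for $c,t$.
- If $\sigma<\lambda_{ab}$, then $q_t$ is strictly above the line and $q_a$ is strictly below. The line is counted in (B) for $a,t$.

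The total weight through $q_b$ is thus at most $9/14$, contradicting (A). This proves the claim.

List $S_0$ as $s^1<\dots<s^r$, and let $i_j>i$ be the first position where $s^j$ and $s^{j+1}$ differ. The string $s^{j+1}$ has a one at $i_j$ and a zero at $i_{j+1}$, so these positions are distinct. The claim and (2) then give $i_1>i_2>\dots>i_{r-1}$. Consequently $s^1$ agrees with $s^j$ in position $i_j$, where $s^j$ has a zero. So $s^1$ has zeros in the $r$ positions $i_1,\dots,i_{r-1},i$, and $|S_0|\le k$.

Complementing all bits rotates the points $q_s$ by a half turn. Rotating the weighted lines with them preserves (A) and (B), and the roles of $S_0$ and $S_1$ are exchanged. Hence $|S_1|\le k$ as well. ∎

**Theorem 1.** $z_3(N)=(1+o(1))N/\log N$.

*Proof.* Lemmas 1 and 4 give the upper bound. For the lower bound, take the least $k$ with $\binom{2k}{k}\ge N-4$, so that $2k=\log N+O(\log\log N)$. Choose $B$ of size $N-4$. Then $P_B$ has at most $N$ facets, and Lemmas 1 and 5 give $z(P_B)\ge(N-4)/(2k)$. ∎

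The example needs little precision. Each coefficient in the description of $P_B$ is a rational number with $O(\log N)$ bits.

## 4 Higher Dimensions

In four dimensions a polytope can have many facets, every two of which meet. This removes the logarithmic saving and makes the lower bound much easier. The leading constant does not improve as $d$ grows.

**Theorem 2.** *For each fixed $d\ge4$, $z_d(N)=N/4+O(1)$.*

*Proof.* Take a four-dimensional cyclic polytope with vertices $a_1,\dots,a_r$, translated to have the origin in its interior. Every two vertices span an edge, and no five lie in a hyperplane [16]. In the polar polytope $P=\{p\mid a_i\cdot p\le1\text{ for all }i\}$, every two facets therefore meet.

By Lemma 2(a) and (c), the hyperplanes of the facets fitted by one zonotope have a common point $p$. The corresponding $a_i$ all satisfy $a_i\cdot p=1$, so there are at most four of them. Hence $z(P)\ge r/4$. Taking $r=N-2(d-4)$ and multiplying $P$ by a $(d-4)$-cube proves the lower bound.

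For the upper bound, let $P$ be any $d$-dimensional polytope with at most $N$ facets. Four facets with linearly independent normals can be fitted by one parallelotope: extend the normals to a basis, and intersect the corresponding $d$ supporting slabs of $P$. Remove such groups of four for as long as possible.

The normals of the $r$ remaining facets lie in a three-dimensional subspace $W$. Under orthogonal projection to $W$, these facets become facets of the image of $P$. Fit them using Lemma 4, and multiply each zonotope by a large cube in $W^\perp$. The number used for these facets is $o(r)$, and hence at most $r/4+O(1)$. The total is at most $N/4+O(1)$. ∎

## 5 Convex Hulls and Reduced Convex Hulls

A reduced convex hull of $n$ points may have many more than $n$ facets. Nevertheless $n$ zonotopes always suffice. The following lemma is a geometric form of the standard formula expressing a sum of largest terms as a minimum over thresholds [11,12]. Its proof uses the greedy rule of [3, Lemma 2].

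**Lemma 6.** *In any dimension, $H_\mu$ is the intersection of the $n$ zonotopes*
$$Z_j=x_j+\sum_{i\ne j}[0,\mu(x_i-x_j)].$$

*Proof.* If $\sum_i\alpha_i=1$, then $\sum_i\alpha_ix_i=x_j+\sum_i\alpha_i(x_i-x_j)$. So $H_\mu\subseteq Z_j$ for every $j$.

Given a direction $u$, visit the points in decreasing order of $u\cdot x_i$, giving each as much weight as allowed until the total is 1. Let $x_j$ be the last point to receive positive weight. Then $\alpha_i=\mu$ if $u\cdot(x_i-x_j)>0$, and $\alpha_i=0$ if $u\cdot(x_i-x_j)<0$. The resulting point of $H_\mu$ is therefore extreme for $u$ in $Z_j$. Thus every supporting half-space of $H_\mu$ contains some $Z_j$. ∎

We next show that this description is optimal up to constant factors, both in zonotopes and in generators. The example has quadratically many triangular facets, none of them thin. We charge the facets fitted by one zonotope to the perimeter of the polygon spanned by their normals.

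**Theorem 3.** *Fix $d\ge3$. In the worst case, expressing a full-dimensional reduced convex hull of at most $n$ points in $\mathbb R^d$ as an intersection of zonotopes in $\mathbb R^d$ takes $\Theta(n)$ zonotopes and $\Theta(n^2)$ generators in total.*

*Proof.* Lemma 6 gives the upper bounds. For the lower bounds, first let $d=3$. Take $m\ge2$, $\mu=1/m$, and the $3m$ points
$$a_i=(1,0,-i),\qquad b_j=(0,1,-j),\qquad c_l=(0,0,-l),\qquad 0\le i,j,l<m.$$
We work with the scaled hull $P=mH_\mu$. A bar over a vector denotes its first two coordinates.

There are $m(m+1)/2$ triples $\tau=(i,j,l)$ with $i+j+l=m-1$. For each one put $q_\tau=(i-l,j-l)$. In direction $(q_\tau,1)$, exactly the points $a_i,b_j,c_l$ have value $-l$, and exactly $m-1$ points have greater value. So $P$ has a facet $F_\tau$ with this normal, namely the triangle $a_ib_jc_l$ translated by the sum of those $m-1$ points.

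Let $p_\tau$ be the vertex of $F_\tau$ corresponding to $c_l$, so that $\bar p_\tau=(i,j)$. For two distinct triples,
$$\|q_\tau-q_{\tau'}\|^2=\|\bar p_\tau-\bar p_{\tau'}\|^2+4(l-l')^2\ge2.$$
Also, the projection $\bar F_\tau$ is a right triangle with unit legs.

Now perturb the $3m$ points slightly and generically. The facets persist, and we keep the same notation for their perturbed normals and vertices. We can ensure the following.

1. The $q_\tau$ lie in $[-m,m]^2$ and are at distance at least 1 from each other.
2. For all pairs, $\|\bar p_\tau-\bar p_{\tau'}\|\le2\|q_\tau-q_{\tau'}\|$.
3. Each $\bar F_\tau$ has width at least $1/2$ in every direction.
4. No three of the $q_\tau$ are collinear.

The first three properties follow by continuity. For the fourth, compute each normal as a cross product of two sides of its triangle $a_ib_jc_l$. The determinant of three normals is then a polynomial in the data points, and it suffices to see that it is not identically zero. Two of the triangles share at most one point. Hence any three can be placed, nondegenerately, in the three coordinate planes. A point shared by two goes on the common axis, and a point shared by all three goes at the origin. The determinant is nonzero for this placement.

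Suppose a zonotope $Z$ fits at least three of the $F_\tau$, and let $Q$ be the convex hull of their points $q_\tau$. By property 1, $Q$ has perimeter at most $8m$ and at most $8m$ vertices. By property 4, the points of all other fitted facets are interior to $Q$.

For an edge $e=q_\tau q_{\tau'}$ of $Q$, with unit direction $t_e$, define
$$\gamma(v,e)=|\beta_v(p_{\tau'})-\beta_v(p_\tau)|\,|\bar v\cdot t_e|,\qquad \gamma(v)=\sum_e\gamma(v,e).$$
Lemma 2(a) and property 2 show that $\sum_v\gamma(v,e)$ is at most twice the length of $e$. Therefore
$$\sum_v\gamma(v)\le16m. \tag{3}$$

Let $q$ be the point of a fitted facet, interior to $Q$. Let $e_0$ be an edge whose line is nearest to $q$, at distance $r$. We claim that every generator whose line passes through $q$ satisfies
$$\gamma(v)\ge2|\bar v\cdot t_{e_0}|. \tag{4}$$
Write $\theta_e\in[0,\pi/2]$ for the angle between the line of $v$ and the edge $e$, so that $|\bar v\cdot t_e|=\|\bar v\|\sin\theta_e$. We may assume $\theta_{e_0}>0$.

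Follow the line of $v$ from $q$ toward the line of $e_0$. It leaves $Q$ at a point $w$ with $\|w-q\|\sin\theta_{e_0}\le r$. For any edge $e$ containing $w$, the distance from $q$ to the line of $e$ is $\|w-q\|\sin\theta_e\ge r$. Hence $\sin\theta_e\ge\sin\theta_{e_0}$. The one or two edges containing $w$ form a path whose ends lie strictly on opposite sides of the line of $v$. By (1), the coefficient $\beta_v$ changes by a total of at least 2 along this path. This proves (4).

By (4), Lemma 2(b) and property 3, the sum of $\gamma(v)$ over the lines through $q$ is at least $1/2$. Each line passes through at most two of our points. So (3) allows at most $64m$ interior points, and $Z$ fits at most $72m$ of the $F_\tau$. Fitting all of them takes at least $(m+1)/144$ zonotopes.

To count generators, note that a zonotope fitting $F_\tau$ has a two-dimensional face containing it. It therefore has at least two generators orthogonal to $(q_\tau,1)$. By property 4, each generator is orthogonal to at most two of these normals. So the zonotopes have at least $m(m+1)/2$ generators in total.

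For $d>3$, replace each data point $x$ by the $d-2$ points $(x,w)$, where $w$ runs over the vertices of a simplex in $\mathbb R^{d-3}$. Divide $\mu$ by $d-2$. The new reduced convex hull is full-dimensional and projects onto the old one.

In direction $(q_\tau,1,0)$, the extreme points are obtained by giving full weight to the copies of the $m-1$ higher points and distributing the remainder among the $3(d-2)$ tied points. Equal distribution lies strictly within the weight bounds, and the tied points have affine dimension $d-1$. So this face is a facet. Both lower bounds now carry over by projection. Take $m=\lfloor n/(3(d-2))\rfloor$. ∎

Ordinary convex hulls are the case $\mu=1$. They behave better than reduced convex hulls in three dimensions, but not in higher dimensions. For the proof we use Mader's theorem [10]: every graph of average degree at least $4k$ has a $k$-connected subgraph.

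**Theorem 4.** *The maximum of $z(P)$ over $d$-dimensional polytopes with at most $n$ vertices is $\Theta(n/\log n)$ for $d=3$, and $\Theta(n)$ for each fixed $d\ge4$.*

*Proof.* In three dimensions the numbers of vertices and facets are within a factor of two of each other, so Theorem 1 applies. For $d\ge4$, Lemma 6 gives the upper bound. It suffices to prove the lower bound for $d=4$, since we can then multiply by a simplex.

Take $4m$ points on the moment curve and group them into consecutive pairs $A_1,\dots,A_m,B_1,\dots,B_m$. By Gale's evenness condition [16], each $A_i\cup B_j$ spans a facet $F_{ij}$ of their convex hull. After a small generic perturbation these remain facets, and they have the following properties.

1. Any four with disjoint vertex sets have linearly independent normals.
2. The hyperplanes of any five with disjoint vertex sets have no common point.
3. Any three containing the same pair $A_i$ or $B_j$ have linearly independent normals.

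Each property follows from the nonvanishing of a determinant. These determinants are not identically zero, since the hyperplanes involved can be chosen freely, subject only to containing the shared pair in property 3.

Given a zonotope $Z$ containing the hull, form a bipartite graph on the $2m$ pairs, with an edge $A_iB_j$ whenever $Z$ fits $F_{ij}$. Suppose it has at least $20m$ edges. Then it has a 5-connected subgraph $G$.

Fix a generator $v$, and label each edge of $G$ with the sign of $v\cdot u$, where $u$ is the normal of its facet. By Lemma 2(a), edges sharing a node cannot have opposite signs. By property 1, the zero edges contain no matching of size four. By König's theorem they are covered by a set $C$ of at most three nodes. The graph $G-C$ is connected, has at least three nodes, and has no zero edges. So all its edges have the same sign, say positive, and every node outside $C$ has a positive edge.

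Suppose there is a negative edge. Both its ends lie in $C$; let $X$ be one of them. At least three edges join $X$ to nodes outside $C$. Each touches both a positive and a negative edge, so all three are zero. By property 3, $v$ is parallel to the segment joining the two points of $X$. But then every edge at $X$ is zero, a contradiction.

Thus no generator splits two facets represented in $G$. By Lemma 2(c), their hyperplanes have a common point. On the other hand, deleting any four nodes from $G$ leaves an edge, so König's theorem gives a matching of size five. This contradicts property 2. Each zonotope therefore fits fewer than $20m$ of the $m^2$ facets $F_{ij}$, and more than $m/20$ zonotopes are needed. ∎

## 6 Discussion and Conclusions

Intersections of two zonotopes include every convex polygon, but from three dimensions on no fixed number of zonotopes gives every polytope. For reduced convex hulls in these dimensions, the worst-case description needs quadratically many segments, compared with $n$ segments for the cross-section one dimension higher.

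One question concerns the Minkowski difference of the positive and negative reduced convex hulls, over which Bern and Eppstein minimize the norm. If the classes have $n_+$ and $n_-$ points, adding support functions in Lemma 6 expresses this polytope as an intersection of $n_+n_-$ zonotopes. We do not know whether quadratically many are needed in any fixed dimension.

A second question concerns approximation, which is often enough in reachability analysis. How many zonotopes must be intersected to approximate an arbitrary three-dimensional convex body of unit diameter to within Hausdorff distance $\varepsilon$? Our arguments use exact contact with facets and do not settle this.
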